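# Globally Solving Robust Multicategory Support Matrix Machines in Polynomial Time for Most Truncation Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonconvex training problem of the robust multicategory support matrix machine of Qian, Tran-Dinh, Fu, Zou and Liu. Their inexact proximal DC (difference of convex functions) algorithm converges to a stationary point, and more recent DC methods reach local minimizers. We add a randomized search to their algorithm, without changing the order of the cost per iteration, and prove that the whole sequence converges almost surely to a *global* minimizer.

The rate depends on one scale parameter $\kappa$, which is proportional to the squared data radius divided by the regularization weight. For every dataset, every $w\in(0,2\kappa]$, and every truncation level outside a set of measure at most $w$, an $\varepsilon$-global solution is found in $(1+w/\varepsilon)^{O(\kappa/w)}$ iterations. For fixed $\kappa/w$, polynomially many iterations also reduce exact global minimization to a list of convex problems, whatever the matrix dimensions. For every truncation level, $\exp(O(\kappa/\varepsilon))$ iterations suffice. The exceptional levels cannot be removed, since the problem is NP-hard for constant $\kappa$. Both exponents are optimal up to constant factors under exponential time hypotheses.

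**Keywords:** DC algorithm; Global optimization; Iteration complexity; Smoothed analysis; Support matrix machine; Truncated hinge loss

## 1 Introduction

Classifiers for matrix-valued data should exploit low-rank structure and tolerate mislabeled observations. The robust multicategory support matrix machine (RMSMM) of Qian et al. [16] does both, by combining truncated hinge losses with a spectral elastic net penalty. Truncation makes the training problem nonconvex. The main convergence result [16, Theorem 2] states that an inexact proximal DC algorithm (DCA) has square-summable steps and converges to a stationary point. It gives no rate and no bound on the suboptimality of the limit.

Work on DCA has mostly sharpened the notion of stationarity. Pang et al. [14] compute directional stationary points, which are local minimizers when the subtracted function is polyhedral. Le Thi et al. [10] prove whole-sequence convergence to such points under a Łojasiewicz inequality. Feng and Yuan [8] reach them almost surely by randomly perturbing the linearization point. All of these guarantees are local.

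Global methods for truncated losses include mixed-integer programming [5, 19] and geometric enumeration in low dimension [11]. The general problem is NP-hard [1, 5]. Running times whose exponents do not depend on the dimension are known in agnostic learning with a margin [3, 6]. The closest result is due to Diakonikolas et al. [6]. For data in the unit ball, they find a halfspace whose error at margin $(1-\nu)\gamma$ is within a factor $1+\delta$ of the best error at margin $\gamma$. Their running time is $(1/\delta)^{O(1/(\nu\gamma)^2)}$ times a polynomial. This is a bicriteria guarantee, which compares two different objectives and does not minimize either one.

**Our approach and contribution:** We regard the optimal value as a function of the truncation level $s$. This function is concave, so its second differences are small at most points. We show that, at these points, few observations lie near the nonconvex kink of the loss. Random corrections of the DCA subgradient, concentrated near that kink, then reduce the global error by a constant factor. The probability of this reduction stays bounded below as the error tends to zero. We obtain three results.

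- The iterates have finite length and converge to a global minimizer almost surely. The rate is explicit and dimension-free, and it is polynomial for almost every $s$ (Theorem 1).
- For most $s$, the set of terms truncated by a global minimizer is found in polynomially many iterations (Corollary 1).
- The rates are optimal up to constant factors in the exponents, under standard complexity hypotheses (Theorem 2).

We make no distributional assumption, and the output is compared with the optimum at the *same* value of $s$.

Several ingredients are borrowed. Repeating a random search that has a small success probability is the strategy of [6]. Approximating an average by sampling is Maurey's method [15]. The use of random parameters to exclude degenerate optima comes from smoothed analysis [2, 17]. That work perturbs many coefficients independently, whereas a single scalar suffices here.

**Paper organization:** Section 2 reviews the model and studies its value function. Section 3 presents the algorithm and its convergence. Section 4 gives lower bounds, and Section 5 concludes. Two technical proofs are in the appendix.

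**Notation:** We write $[u]_+=\max\{u,0\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The operator $\mathcal D_\tau$ replaces each singular value $u$ by $[u-\tau]_+$, and acts blockwise on tuples of matrices. A *$\delta$-minimizer* of a function is a point whose value is within $\delta$ of the global minimum. Upper bounds count operations in real arithmetic.

## 2 Methodology

### 2.1 Review of the Robust Multicategory SMM

The data are $(X_i,y_i)\in\mathbb R^{p\times q}\times\{1,\dots,K\}$, $i=1,\dots,N$. Let $L>0$ be a given bound on all $\|X_i\|$. The classes are coded by the unit vertices $\mathbf w_1,\dots,\mathbf w_K$ of a centered regular simplex in $\mathbb R^{K-1}$. For $M=(M_1,\dots,M_{K-1})$, put $\mathbf f(X)=(\langle M_j,X\rangle)_j$ and

$$
J(M)=\sum_{j=1}^{K-1}\Big(\tfrac12\|M_j\|^2+\tau\|M_j\|_*\Big),\qquad R_s(u)=[1+u]_+-[s+u]_+ .
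$$

With $\lambda>0$, $\tau\ge0$ and $\gamma\in[0,1]$, the objective in [16, Eq. (3)] is

$$
\frac1N\sum_{i=1}^N\Big[\gamma(K-1)R_s\Big(-\frac{\langle \mathbf f(X_i),\mathbf w_{y_i}\rangle}{K-1}\Big)+(1-\gamma)\sum_{k\ne y_i}R_s\big(\langle \mathbf f(X_i),\mathbf w_k\rangle\big)\Big]+\lambda J(M). \tag{1}
$$

Divide (1) by $K-1$, and relabel the loss terms of positive weight by a single index $i\in\mathcal I$. The result is

$$
F_s(M)=\mu J(M)+\sum_{i\in\mathcal I}c_iR_s(\langle a_i,M\rangle),\qquad \mu=\frac{\lambda}{K-1},\quad \sum_i c_i=1,\quad \|a_i\|\le L. \tag{2}
$$

Each $c_i$ equals $\gamma/N$ or $(1-\gamma)/(N(K-1))$. We write $c(A)=\sum_{i\in A}c_i$ and

$$
\kappa=L^2/\mu=(K-1)L^2/\lambda .
$$

The model uses $s\le0$, but (2) is defined for all real $s$.

### 2.2 The Value Function of the Truncation Level

Put $z_i(M)=s+\langle a_i,M\rangle$. Then $F_s=\Phi-\Psi$, where

$$
\Phi(M)=\mu J(M)+\sum_i c_i[1+\langle a_i,M\rangle]_+,\qquad \Psi(M)=\sum_i c_i[z_i(M)]_+ .
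$$

The *truncation set* of $M$ is $\sigma(M)=\{i:z_i(M)>0\}$. We use the subgradient $\nabla\Psi(M)=\sum_{i\in\sigma(M)}c_ia_i$. For $\sigma\subseteq\mathcal I$, the function $G_\sigma=\Phi-\sum_{i\in\sigma}c_iz_i$ is $\mu$-strongly convex, and

$$
F_s(M)=\min_\sigma G_\sigma(M)=G_{\sigma(M)}(M). \tag{3}
$$

Hence $V(s)=\min_M F_s(M)$ is attained. Define

$$
\Gamma(s)=\sup_{h>0}\frac{2V(s)-V(s+h)-V(s-h)}{h^2}. \tag{4}
$$

The algorithm will not need to know this quantity. The following lemma is an instance of the Hardy–Littlewood maximal inequality.

**Lemma 1.** *We have $\Gamma(s)\in[0,\infty]$. For every $w>0$, the set $\{s:\Gamma(s)>2/w\}$ has Lebesgue measure at most $w$.*

*Proof.* By (3), $V$ is the minimum of finitely many affine functions of $s$, with slopes $-c(\sigma)\in[-1,0]$. So $V$ is concave, $\nu=-V''$ is a nonnegative measure of mass at most one, and

$$
2V(s)-V(s+h)-V(s-h)=\int_0^h\nu\big((s-r,s+r)\big)\,dr .
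$$

If $\Gamma(s)>2/w$, then $s$ is therefore the center of an open interval $I$ with $|I|<w\nu(I)/2$. The set in question is open. Any compact subset of it has a finite cover by such intervals, and a minimal subcover contains each point at most twice. The total length of that subcover is at most $w$. □

## 3 Optimization Algorithm

In this section $s$ is fixed, and we write $F=F_s$, $V=V(s)$ and $\Gamma=\Gamma(s)$.

### 3.1 The Mass of the Terms Near the Kink

For the analysis, fix a global minimizer $M^*$. Put

$$
\sigma^*=\sigma(M^*),\qquad g^*=\nabla\Psi(M^*),\qquad e(M)=G_{\sigma^*}(M)-V .
$$

By (3), $e(M)\ge F(M)-V\ge0$ and $e(M^*)=0$. Let $A(M)$ be the symmetric difference of $\sigma(M)$ and $\sigma^*$.

**Lemma 2.** *Let $M$ be any point, and write $A=A(M)$ and $z_i=z_i(M)$. Then*

$$
\sum_{i\in A}c_i|z_i|\le e(M), \tag{5}
$$

*and, for every $h>0$,*

$$
h\,c(A)+\sum_{i\notin A}c_i[h-|z_i|]_+\le 2e(M)+\Gamma h^2 . \tag{6}
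$$

*Proof.* Let $r_i=z_i$ for $i\in\sigma^*$, and $r_i=-z_i$ otherwise. Then $r_i=-|z_i|$ on $A$ and $r_i=|z_i|$ off $A$. The left side of (5) equals $G_{\sigma^*}(M)-F(M)$, which is at most $e(M)$.

Using $[z_i+h]_+\ge z_i+h$ on $\sigma^*$, we get

$$
V(s+h)\le F_{s+h}(M)\le G_{\sigma^*}(M)-h\,c(\sigma^*)-\sum_{i\notin\sigma^*}c_i[h-r_i]_+ .
$$

Next use $[z_i-h]_+=z_i-h+[h-z_i]_+$ on $\sigma^*$, and $[z_i-h]_+\ge0$ elsewhere. This gives

$$
V(s-h)\le F_{s-h}(M)\le G_{\sigma^*}(M)+h\,c(\sigma^*)-\sum_{i\in\sigma^*}c_i[h-r_i]_+ .
$$

Adding the two bounds and applying (4) yields $\sum_i c_i[h-r_i]_+\le2e(M)+\Gamma h^2$. This implies (6). □

### 3.2 A Randomized Inexact DCA Step

We first record the effect of an error in the subgradient. If $M^+$ is a $\delta$-minimizer of $\varphi=\Phi-\langle g,\cdot\rangle$, then

$$
e(M^+)\le2\delta+\|g-g^*\|^2/\mu . \tag{7}
$$

Indeed, let $d=\|M^+-M^*\|$. Strong convexity at the midpoint of $M^+$ and $M^*$ gives $\varphi(M^+)-\varphi(M^*)\le2\delta-\mu d^2/4$. Thus $e(M^+)\le2\delta-\mu d^2/4+\|g-g^*\|d$, and maximizing over $d$ proves (7).

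The *randomized step* from $M$ has parameters $E>0$ and $m\in(0,1]$. They serve as guesses for $e(M)$ and $c(A(M))$. Set $T=E/m$ and $\omega=T/(96\kappa)$. Let $\xi_i=-1$ for $i\in\sigma(M)$, and $\xi_i=1$ otherwise. Draw independent counts $n_i$, and form

$$
g=\nabla\Psi(M)+\omega\sum_i n_i\xi_ia_i,\qquad n_i\sim\mathrm{Poisson}\Big(\frac{c_i}{\omega}\exp\big(-|z_i(M)|/T\big)\Big). \tag{8}
$$

The step returns an $(E/16)$-minimizer $M^+$ of $\Phi-\langle g,\cdot\rangle$.

**Lemma 3.** *Suppose that $e(M)\le E$, and that either $m=1$ or $m^2\ge\Gamma E$. Then*

$$
\Pr\{e(M^+)\le E/4\}\ge\tfrac12\exp(-768\,\kappa m^2/E).
$$

*Proof.* With the notation of Lemma 2, we claim that

$$
\sum_{i\in A}c_i|z_i|/T\le m,\qquad c(A)\le3m,\qquad \sum_i c_i\exp(-|z_i|/T)\le4m. \tag{9}
$$

The first bound follows from (5). The other two are trivial when $m=1$. Otherwise $\Gamma\le E/T^2$, and (6) with $h=T$ gives the second bound. For the third, (6) gives

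$$
\begin{aligned}
\sum_i c_i\exp(-|z_i|/T)&=\frac1{T^2}\int_0^\infty\sum_i c_i[h-|z_i|]_+\exp(-h/T)\,dh\\
&\le\frac1{T^2}\int_0^\infty\Big(2E+\frac{Eh^2}{T^2}\Big)\exp(-h/T)\,dh=4m .
\end{aligned}
$$

Let $\mathbb P$ be the law of the counts in (8). Define a second product law $\mathbb Q$, under which $n_i\sim\mathrm{Poisson}(c_i/\omega)$ for $i\in A$, and $n_i=0$ for $i\notin A$. Since $g^*=\nabla\Psi(M)+\sum_{i\in A}c_i\xi_ia_i$, the vector $g$ has mean $g^*$ under $\mathbb Q$. By (9),

$$
\mathbb E_{\mathbb Q}\|g-g^*\|^2=\omega\sum_{i\in A}c_i\|a_i\|^2\le\frac{\mu E}{32},\qquad \mathbb E_{\mathbb Q}\sum_i\frac{n_i|z_i|}{T}\le\frac m\omega .
$$

By Markov's inequality, the event

$$
\mathcal E=\Big\{n_i=0\text{ for }i\notin A,\quad \|g-g^*\|^2\le\frac{\mu E}8,\quad \sum_i\frac{n_i|z_i|}{T}\le\frac{4m}\omega\Big\}
$$

satisfies $\mathbb Q(\mathcal E)\ge1/2$. For each count vector $n\in\mathcal E$,

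$$
\log\frac{\mathbb P(n)}{\mathbb Q(n)}=\frac{c(A)}\omega-\frac1\omega\sum_i c_i\exp(-|z_i|/T)-\sum_i\frac{n_i|z_i|}{T}\ge-\frac{8m}\omega=-\frac{768\,\kappa m^2}{E}.
$$

So $\mathbb P(\mathcal E)$ is at least the claimed bound. On $\mathcal E$, (7) gives $e(M^+)\le E/8+E/8$. □

### 3.3 Solution of the Convex Subproblem

Up to an additive constant, every subproblem below has an objective of the form

$$
\varphi(M)=\Phi(M)-\langle g,M\rangle+\frac\rho2\|M-\widehat M\|^2,\qquad\rho\ge0. \tag{10}
$$

We solve it by a standard accelerated dual scheme with primal averaging [13, 18]. Start from $u^0=y^0=0\in\mathbb R^{\mathcal I}$ and $\bar P^0=0$. With $\theta_l=2/(l+2)$, iterate

$$
\begin{cases}
v^l=(1-\theta_l)u^l+\theta_ly^l,\\
P^l=(\mu+\rho)^{-1}\mathcal D_{\mu\tau}\big(g+\rho\widehat M-\sum_i c_iv_i^la_i\big),\\
y_i^{l+1}=\min\big\{1,\ [y_i^l+(1+\langle a_i,P^l\rangle)/(\kappa\theta_l)]_+\big\},\\
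u^{l+1}=(1-\theta_l)u^l+\theta_ly^{l+1},\\
\bar P^{l+1}=(1-\theta_l)\bar P^l+\theta_lP^l .
\end{cases} \tag{11}
$$

As in [16], an inner iteration uses the data operator, its adjoint, and blockwise singular value thresholding once each. The following bound is proved in Appendix A.1.

**Lemma 4.** *For $l\ge1$, the point $\bar P^l$ is a $(2\kappa/l^2)$-minimizer of (10).*

### 3.4 The Overall Algorithm and Its Convergence Guarantee

Let $E_j=\kappa4^{-j}$. A *chain* $Z^0,Z^1,\dots$ is generated as follows, with $\rho=0$ throughout.

- Obtain $Z^0$ from three iterations of (11) with $g=\frac12\sum_i c_ia_i$. Set $m_0=1$.
- Obtain $Z^{j+1}$ by a randomized step from $Z^j$ with parameters $(E_j,m_j)$, using $6\cdot2^j$ iterations of (11). By Lemma 4, this achieves the required accuracy $E_j/16$.
- Choose $m_{j+1}\in\{m_j,m_j/2\}$ by an independent fair coin.

Put $B=\max\{1,\kappa\Gamma\}$ and $C_0=11000$, and define

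$$
\Theta(\varepsilon)=\Big(1+\frac{\kappa}{B\varepsilon}\Big)^{C_0B}. \tag{12}
$$

This expression increases with $B$. For $B=\infty$, it denotes the limit $\exp(C_0\kappa/\varepsilon)$.

**Lemma 5.** *Let $0<\varepsilon\le\kappa$, and let $k$ be the least integer with $E_k\le\varepsilon/2$. Then $2^k\le\Theta(\varepsilon)$, and*

$$
\Pr\{e(Z^k)\le\varepsilon/2\}\ge1/\Theta(\varepsilon).
$$

*Proof.* Since $\|\frac12\sum_i c_ia_i-g^*\|\le L/2$, (7) gives $e(Z^0)\le4\kappa/9+\kappa/4\le E_0$.

Let $\ell$ be the least nonnegative integer with $4^\ell\ge B$, with $\ell=\infty$ if $B=\infty$. With probability at least $2^{-k}$, the coins give $m_j=\min\{1,2^{\ell-j}\}$ for all $j<k$. Condition on this event. Then either $m_j=1$ or $m_j^2\ge\Gamma E_j$, and

$$
\kappa m_j^2/E_j\le b_j:=\min\{4^j,4B\}.
$$

Applying Lemma 3 successively, and using $b_j\ge1$, gives the unconditional bound

$$
\Pr\{e(Z^k)\le E_k\}\ge4^{-k}\exp\Big(-768\sum_{j<k}b_j\Big)\ge\exp\Big(-770\sum_{j<k}b_j\Big).
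$$

Let $\phi(u)=B\log(1+u/B)$, with $\phi(u)=u$ if $B=\infty$. By concavity,

$$
\phi(u)-\phi(u/4)\ge\tfrac34u\,\phi'(u)\ge\tfrac3{20}\min\{u,4B\}.
$$

Since $4^{k-1}<2\kappa/\varepsilon$, telescoping yields

$$
\sum_{j<k}b_j\le\tfrac{20}3\phi(4^{k-1})\le\tfrac{40}3\phi(\kappa/\varepsilon).
$$

Therefore $2^k\le\exp(770\sum_{j<k}b_j)\le\Theta(\varepsilon)$, which proves both claims. □

The first step of the full method is the inexact proximal DCA step of [16], with a descent safeguard.

> **Algorithm 1** (Inexact proximal DCA with randomized chains)
>
> Choose $M^0$, $\alpha>1$ and $\bar\rho\ge0$. For $t=0,1,\dots$:
>
> 1. Choose $\rho_t\in[0,\bar\rho]$, and let $Q_t=G_{\sigma(M^t)}+\frac{\rho_t}2\|\cdot-M^t\|^2$. Compute $Y^t$ by applying $\lceil(t+1)^\alpha\rceil$ iterations of (11) to $Q_t$. If $Q_t(Y^t)>Q_t(M^t)$, reset $Y^t=M^t$.
> 2. Generate a new independent chain up to index $\lceil\log_2(t+1)\rceil$. Let $W^t$ be a point of this chain with the least value of $F$.
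> 3. If $F(W^t)<F(Y^t)-\kappa/(t+1)^2$, set $M^{t+1}=W^t$. Otherwise set $M^{t+1}=Y^t$.

Step 2 uses at most $12(t+1)$ inner iterations. So iteration $t$ uses $O((t+1)^\alpha)$ inner iterations, the same order as in [16].

**Theorem 1 (Overall convergence).** *For every dataset, every $s$ and every $M^0$, Algorithm 1 has the following properties.*

*(a) Let $0<\varepsilon\le\kappa$ and $0<\delta<1$. If $t\ge\Theta(\varepsilon)(1+\log(1/\delta))$, then*

$$
\Pr\Big\{F_s(M^t)-\min_MF_s(M)\le\varepsilon\Big\}\ge1-\delta .
$$

*(b) We always have $\Theta(\varepsilon)\le\exp(C_0\kappa/\varepsilon)$. For each $w\in(0,2\kappa]$ and all $s$ outside a set of measure at most $w$,*

$$
\Theta(\varepsilon)\le\Big(1+\frac{w}{2\varepsilon}\Big)^{2C_0\kappa/w}\qquad\text{simultaneously for all }\varepsilon .
$$

*(c) Almost surely, $\sum_t\|M^{t+1}-M^t\|<\infty$, and the whole sequence converges to a global minimizer $M^\infty$. Moreover, with random implied constants,*

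$$
F_s(M^t)-F_s(M^\infty)=O(t^{-2\alpha}),\qquad\|M^t-M^\infty\|=O(t^{-\alpha}).
$$

*Proof.* By (3) and the safeguard in Step 1,

$$
F(M^{t+1})\le F(Y^t)\le Q_t(Y^t)\le Q_t(M^t)=F(M^t). \tag{13}
$$

(a) Take $k$ from Lemma 5, and consider an iteration $r$ with $r+1\ge2^k$. Its chain contains $Z^k$, and $\kappa/(r+1)^2\le\varepsilon/2$. Step 3 therefore gives

$$
F(M^{r+1})\le F(W^r)+\varepsilon/2\le V+e(Z^k)+\varepsilon/2 .
$$

At least $\Theta(\varepsilon)\log(1/\delta)$ such iterations precede $t$, and their chains are independent. By Lemma 5, the probability that all of them have $e(Z^k)>\varepsilon/2$ is at most $\delta$. The claim follows from (13).

(b) By Lemma 1, $B\le2\kappa/w$ outside a set of measure at most $w$. Both bounds follow because (12) increases with $B$.

(c) By (a) and (13), $\Delta_t:=F(M^t)-V\to0$ almost surely. Fix such a realization, and let $\bar M^t$ minimize $G_{\sigma(M^t)}$. We have

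$$
V\le\min G_{\sigma(M^t)}\le V+\Delta_t ,
$$

and there are only finitely many values $\min G_\sigma$. Hence, for all large $t$, we have $\min G_{\sigma(M^t)}=V$, and $\bar M^t$ is a global minimizer of $F$.

For these $t$, evaluate $Q_t$ at $(1-\beta)M^t+\beta\bar M^t$, where $\beta=\mu/(\mu+\bar\rho)$. Strong convexity and $\rho_t\beta^2\le\mu\beta(1-\beta)$ give $\min Q_t\le V+(1-\beta)\Delta_t$. By Lemma 4 and (13),

$$
\Delta_{t+1}\le(1-\beta)\Delta_t+2\kappa(t+1)^{-2\alpha}.
$$

Thus $\Delta_t=O(t^{-2\alpha})$. Since $\alpha>1$, eventually $\Delta_t\le\kappa/(t+1)^2$. From then on, Step 3 always selects $Y^t$.

By (13), both $M^t$ and $M^{t+1}=Y^t$ then satisfy $G_{\sigma(M^t)}\le V+\Delta_t$. So both lie within $\sqrt{2\Delta_t/\mu}=O(t^{-\alpha})$ of $\bar M^t$. The steps are therefore summable, and $M^t$ and $\bar M^t$ have a common limit $M^\infty$. Since $\bar M^t$ takes finitely many values, it eventually equals $M^\infty$. □

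### 3.5 Exact Global Minimization

Let $c_{\min}=\min_i c_i$. The chains find the optimal truncation set quickly, even when other local minima have values arbitrarily close to $V$.

**Corollary 1.** *Suppose that $\Gamma(s)<\infty$, and let*

$$
t\ge(3/c_{\min})^{2C_0B}\,(1+\log(1/\delta)).
$$

*List the sets $\sigma(Z)$ for all chain points $Z$ of the first $t$ iterations. With probability at least $1-\delta$, the list contains $\sigma^*$. In that case, minimizing each convex function $G_\sigma$ in the list and keeping the best solution gives an exact global minimizer of (1).*

*Proof.* Take $\varepsilon=\kappa c_{\min}^2/(8B)$, so that $\Theta(\varepsilon)\le(3/c_{\min})^{2C_0B}$. By the proof of Theorem 1(a), with probability at least $1-\delta$ some chain point $Z$ has $e(Z)\le\varepsilon/2$. If $A(Z)$ were nonempty, (6) with $h=\kappa c_{\min}/(2B)$ would give

$$
\frac{\kappa c_{\min}^2}{2B}\le\varepsilon+\frac B\kappa h^2=\frac{3\kappa c_{\min}^2}{8B},
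$$

which is false. Hence $\sigma(Z)=\sigma^*$. The last assertion follows from (3). □

For the choice $\gamma=1/2$ used in [16], we have $c_{\min}=1/(2N(K-1))$. For $w\le2\kappa$ and all $s$ outside a set of measure at most $w$, it therefore suffices to run

$$
(6NK)^{4C_0\kappa/w}\,(1+\log(1/\delta))
$$

iterations. For a given $\kappa$, this bound does not depend on $p$, $q$ or $\tau$.

## 4 Complexity Properties

The lower bounds already hold for *binary instances*, by which we mean $K=2$, $q=1$ and $\tau=0$. Inputs are rational, and $\Lambda$ denotes their bit length. Let $I_w=[-1-w,-1+w]$. Its center is the truncation level recommended in [16] for $K=2$.

A *solver* receives a binary instance and numbers $w,\varepsilon>0$. With probability at least $2/3$, it returns a level $s\in I_w$ **of its own choice**, together with an $\varepsilon$-minimizer of $F_s$. This definition covers both a prescribed level and a random one. A real level can be rounded, because $F_s$ and $V(s)$ are 1-Lipschitz in $s$.

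We use the standard bounded-occurrence forms of two hypotheses.

- **Randomized ETH** [9]. There are constants $\Delta$ and $\zeta>0$ such that no randomized $O(2^{\zeta n})$-time algorithm decides satisfiability of 3-CNF formulas with $n$ variables, each occurring at most $\Delta$ times.
- **Randomized Gap-ETH** [7, 12]. The same holds even under the promise that either the formula is satisfiable or every assignment violates at least $\zeta n$ clauses.

**Theorem 2 (Optimality of the rates).**

*(a) For $s=-1$ and $\kappa=4500$, computing an $\varepsilon$-minimizer is NP-hard, even when $1/\varepsilon$ is polynomially bounded in $\Lambda$.*

*(b) Under randomized ETH, there is $c>0$ with the following property. For every fixed rational $w\in(0,1/100]$ and every function $f$, no solver runs in time $f(\kappa)(\Lambda/\varepsilon)^{c\kappa/w}$.*

*(c) Under randomized Gap-ETH, there is $c>0$ such that no solver runs in time $\exp(c\kappa/\varepsilon)\Lambda^{O(1)}$. This remains true when either $\kappa$ or $\varepsilon$ is fixed at a suitable constant.*

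Part (a) shows that the exceptional set in Theorem 1(b) is needed. Parts (b) and (c) match the two exponents in Theorem 1(b). The proof uses the following reduction, which is established in Appendix A.2.

**Lemma 6.** *Fix $\Delta$. Consider a 3-CNF formula with $n=dh$ variables, each occurring at most $\Delta$ times, and a rational $w\in[1/d,1/100]$. Put*

$$
\varepsilon_0=\frac{w}{3.2\cdot10^6\,\Delta\,n\,64^h}.
$$

*In time polynomial in $n$, $2^h$ and the bit length of $w$, one can construct a binary instance with $\kappa=4500dw$ and a rational polynomial $V_0$ of degree at most two. For every $s\in I_w$, they satisfy:*

- *if the formula is satisfiable, then $V(s)\le V_0(s)+\varepsilon_0/4$;*
- *if every assignment violates at least $k$ clauses, then $V(s)\ge V_0(s)+(k-1/4)\varepsilon_0$.*

*Proof of Theorem 2.* Let $k\ge1$, and run a solver with $\varepsilon\le k\varepsilon_0/4$. For its output $(s,x)$, the number $F_s(x)-V_0(s)$ is at most $k\varepsilon_0/2$ in the first case of Lemma 6. It is at least $3k\varepsilon_0/4$ in the second case. So the solver distinguishes the two cases.

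(a) Take $h=k=1$, $d=n\ge100$ and $w=1/n$. The construction takes polynomial time, $\kappa=4500$, and $1/\varepsilon_0=O(n^2)$. The claim follows since bounded-occurrence 3-SAT is NP-complete.

(b) Fix an integer $d\ge1/w$, add unused variables until $d$ divides $n$, and take $h=n/d$, $k=1$ and $\varepsilon=\varepsilon_0/4$. The construction time and $\Lambda/\varepsilon$ are at most $2^{C_1n/d}$ times a polynomial in $n$, for an absolute constant $C_1$. Also, $\kappa$ is fixed and $\kappa/w=4500d$. The assumed solver would decide satisfiability in time $2^{O(n/d+cn)}$ times a polynomial in $n$, with an absolute constant in the exponent. This contradicts ETH when $c$ is small and $d$ is large.

(c) Take $h=1$, $d=n$ and $k=\lceil\zeta n\rceil$. We may then take $\varepsilon$ to be a fixed positive multiple of $w$, so that $\kappa/\varepsilon=O(n)$. The instance has polynomial size, so a small $c$ contradicts Gap-ETH. The choice $w=1/n$ fixes $\kappa$, and the choice $w=1/100$ fixes $\varepsilon$. □

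## 5 Concluding Remarks

Adding randomized chains to the inexact proximal DCA of [16] replaces convergence to a stationary point by almost sure convergence to a global minimizer. For fixed $\kappa$, the problem is NP-hard at a prescribed truncation level, yet for every dataset it is polynomially solvable at most levels.

The results are theoretical, and we report no experiments. The constant $C_0$ has not been optimized, and $\kappa$ is large when the regularization is weak or some observation has a large norm. The exceptional set depends on the data, and the algorithm does not certify that a given level lies outside it. Reducing the constants and finding such a certificate are natural next questions.

## A Appendix: Proofs of Technical Results

### A.1 Proof of Lemma 4: The Inner Scheme

For $u\in[0,1]^{\mathcal I}$, put $\|u\|_c^2=\sum_i c_iu_i^2$ and

$$
\mathcal L(M,u)=\mu J(M)-\langle g,M\rangle+\frac\rho2\|M-\widehat M\|^2+\sum_i c_iu_i(1+\langle a_i,M\rangle).
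$$

Then $\varphi=\max_u\mathcal L(\cdot,u)$, and $D(u):=\min_M\mathcal L(M,u)\le\min\varphi$. The point $P^l$ minimizes $\mathcal L(\cdot,v^l)$. Strong convexity and $\|\sum_i c_i(u_i-v_i^l)a_i\|\le L\|u-v^l\|_c$ give

$$
D(u)\ge\mathcal L(P^l,u)-\frac\kappa2\|u-v^l\|_c^2 . \tag{14}
$$

Fix $u\in[0,1]^{\mathcal I}$, and let $d_l=\|u-y^l\|_c^2\in[0,1]$. The point $y^{l+1}$ maximizes $\mathcal L(P^l,y)-\frac{\kappa\theta_l}2\|y-y^l\|_c^2$ over the cube. Hence

$$
\mathcal L(P^l,y^{l+1})-\frac{\kappa\theta_l}2\|y^{l+1}-y^l\|_c^2\ge\mathcal L(P^l,u)-\frac{\kappa\theta_l}2(d_l-d_{l+1}).
$$

Apply (14) at $u^{l+1}=v^l+\theta_l(y^{l+1}-y^l)$, and use $\mathcal L(P^l,u^l)\ge D(u^l)$. We obtain

$$
D(u^{l+1})\ge(1-\theta_l)D(u^l)+\theta_l\mathcal L(P^l,u)-\frac{\kappa\theta_l^2}2(d_l-d_{l+1}).
$$

By convexity in $M$, the numbers $b_l=\mathcal L(\bar P^l,u)-D(u^l)$ therefore satisfy

$$
(l+1)(l+2)b_{l+1}\le l(l+1)b_l+2\kappa\,\frac{l+1}{l+2}\,(d_l-d_{l+1}).
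$$

The factors $(l+1)/(l+2)$ increase and are less than one. Summation by parts gives $l(l+1)b_l\le2\kappa$. Maximizing over $u$ completes the proof. □

### A.2 Proof of Lemma 6: The Reduction

For a binary instance,

$$
F_s(x)=\frac\lambda2\|x\|^2+\frac1N\sum_iR_s(\langle a_i,x\rangle),\qquad a_i=-\mathbf w_{y_i}X_i .
$$

It suffices to construct weighted vectors $a_i$ whose weights have a polynomially bounded common denominator, since weights can then be realized by repetition. Using each vector once with each label also makes the data centered.

Write $s=-1-w\beta$ with $|\beta|\le1$. Put

$$
Q=2^h,\qquad\eta=\frac1{200\Delta h},\qquad\lambda=\frac1{500dw}.
$$

**Step 1: Encoding the formula.** As is usual in ETH reductions, split the variables into $d$ blocks of size $h$. Identify the assignments of a block with $S_0=\{0,1/Q,\dots,(Q-1)/Q\}$.

Suppose the three literals of a clause $C$ lie in blocks $i_1,i_2,i_3$, which need not be distinct. Put $v_C=\mathbf e_{i_1}+\mathbf e_{i_2}/Q+\mathbf e_{i_3}/Q^2$. The map $(b_1,b_2,b_3)\mapsto b_1+b_2/Q+b_3/Q^2$ is injective from $S_0^3$ into $[0,1)\cap Q^{-3}\mathbb Z$. Let $S_C$ be the image of the triples in which some $b_l$ makes the $l$th literal true. Associate with $C$ four *tests*:

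$$
(S_0,\mathbf e_{i_1}),\quad(S_0,\mathbf e_{i_2}),\quad(S_0,\mathbf e_{i_3}),\quad(S_C,v_C).
$$

Let $\ell_S$ be the piecewise linear interpolant of $t^2/2$ at the nodes $S\cup\{-11,11\}$. Between consecutive nodes $a<b$, we have $\ell_S(t)-t^2/2=(t-a)(b-t)/2$. This difference vanishes on $S$, and

$$
\ell_S(t)-t^2/2\ge\tfrac12\min\{1,\operatorname{dist}(t,S)\}^2\qquad\text{for }|t|\le10. \tag{15}
$$

Next define

$$
H_\beta(t)=\frac12\int_{-2}^2\big([t-u-\beta]_++[-t-u-\beta]_+\big)\,du-\frac{(2-\beta)^2}2 .
$$

We have $\int_{-2}^2[a-u]_+\,du\le(a+2)^2/2$, with equality for $|a|\le2$. Hence $H_\beta(t)\le t^2/2$, with equality for $|t|\le1$. For $\xi\in[-5,5]^d$, put

$$
U_\beta(\xi)=\sum_{i=1}^d\Big(\frac{\xi_i^2}2-H_\beta(\xi_i)\Big)+\eta\sum_{\text{tests }(S,v)}\Big(\ell_S(\langle v,\xi\rangle)-H_\beta(\langle v,\xi\rangle)\Big).
$$

Every summand is nonnegative, and a satisfying assignment $\xi\in S_0^d$ gives $U_\beta(\xi)=0$.

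For a general $\xi$ in the cube, round each coordinate to a nearest point of $S_0$. If the resulting assignment violates $C$, then

$$
Q^{-3}\le\operatorname{dist}(\langle v_C,\xi\rangle,S_C)+\sum_{l=1}^3\operatorname{dist}(\xi_{i_l},S_0).
$$

One of these four distances is at least $Q^{-3}/4$. So, if every assignment violates at least $k$ clauses, (15) gives

$$
U_\beta\ge k\eta Q^{-6}/32\qquad\text{on }[-5,5]^d. \tag{16}
$$

**Step 2: Passing to finitely many hinges.** The first slope of $\ell_S$ lies in $[-11/2,0)$, and its last slope is at most $6$. Thus, on $[-11,11]$, $\ell_S$ is a constant plus a nonnegative combination of $[11-t]_+$ and $[t-u]_+$, $u\in S$. The coefficients are multiples of $1/(2Q^3)$, and their sum is at most $17$.

Replace the integral in $H_\beta$ by its left Riemann sum with step $1/r$, where $r=1024dQ^6/\eta$. Each copy of $H_\beta$ changes by at most $4/r$, and its hinge coefficients sum to $4$. There are at most $\Delta n/3$ clauses, so the copies of $H_\beta$ in $U_\beta$ have total coefficient at most $2d$. The resulting function $\widetilde U_\beta$ satisfies

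$$
|\widetilde U_\beta-U_\beta|\le8d/r=\eta Q^{-6}/128 . \tag{17}
$$

Up to a quadratic polynomial in $\beta$, the function $\widetilde U_\beta$ is the sum of $\|\xi\|^2/2$ and terms of two kinds:

- *convex hinges* $\pi[\langle v,\xi\rangle-u]_+$;
- *concave hinges* $-\pi[\langle v,\xi\rangle-u-\beta]_+$, which occur in pairs $(\pi,\pm v,u)$.

The triples $(\pi,v,u)$ do not depend on $\beta$. They satisfy $|u|\le11$ and $\|v\|_1\le2$, and each $\pi$ is a nonnegative multiple of $\eta/(2r)$. A clause contributes total coefficient at most $4(17+4)\eta=84\eta$, and a block meets at most $\Delta h$ clauses. Summing over all hinges therefore gives

$$
\sum\pi\le5d,\qquad\sum\pi|v_i|\le4+168\eta\Delta h\le5\quad\text{for each }i. \tag{18}
$$

**Step 3: The dataset.** Work with $x=(x_0,y)\in\mathbb R\times\mathbb R^d$, and use the following vectors.

| Role | Vector $a$ | Weight |
|---|---|---|
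| Convex hinge | $(-1-wu,\ v)$ | $\lambda w\pi=\pi/(500d)$ |
| Concave hinge | $(1-wu,\ v)$ | $\lambda w\pi=\pi/(500d)$ |
| Two anchors | $(-1,0)$ and $(1/2,0)$ | $1/3$ each |
| Padding | $0$ | the remaining weight |

By (18), the hinge vectors have total weight at most $1/100$. All norms are at most $L=3$, so $\kappa=9/\lambda=4500dw$. The weights have common denominator $3000dr/\eta$, which is polynomial in $n$ and $Q$.

We first show that every global minimizer has $x_0=1$. Note that $R_s(u)=\min\{[1+u]_+,1-s\}$, with $1-s\in[1.99,2.01]$. Let $\chi=\min\{|x_0-1|,1/2\}$. Checking the linear pieces gives

$$
R_s(-x_0)+R_s(x_0/2)\ge3/2+\chi/2,
$$

with equality at $x_0=1$. So replacing $x_0$ by $1$ lowers the anchor loss by at least $\chi/6$. It raises the loss of the hinge vectors by at most $\min\{2|x_0-1|,2.01\}/100\le\chi/20$. It raises the penalty by at most $\lambda\chi\le\chi/500$. Hence $\chi=0$ at a global minimizer.

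By (18), the loss is $5\lambda w$-Lipschitz in each $y_i$, while the penalty has derivative $\lambda y_i$. Every global minimizer therefore has the form $(1,w\xi)$ with $\xi\in[-5,5]^d$.

At any such point, $w|\langle v,\xi\rangle-u|\le0.21$. So the vector of a convex hinge has loss $w[\langle v,\xi\rangle-u]_+$, and the vector of a concave hinge has loss

$$
2+w(\langle v,\xi\rangle-u)-w[\langle v,\xi\rangle-u-\beta]_+ .
$$

The terms linear in $\xi$ cancel within the pairs $\pm v$. Collecting the constants into a quadratic polynomial $V_0$, we obtain

$$
F_s(1,w\xi)=V_0(s)+\lambda w^2\,\widetilde U_\beta(\xi)\qquad\text{for }\xi\in[-5,5]^d .
$$

Finally, $\lambda w^2\eta Q^{-6}/32=\varepsilon_0$. Both assertions now follow from (16), (17), and the fact that $U_\beta$ vanishes at a satisfying assignment. □

## References

1. Barratt S, Angeris G, and Boyd S. Minimizing a sum of clipped convex functions. arXiv:1910.12342, 2019.
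2. Beier R and Vöcking B. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 35(4), 2006.
3. Ben-David S and Simon HU. Efficient learning of linear perceptrons. In Advances in Neural Information Processing Systems 13, 2000.
4. Cai J-F, Candès EJ, and Shen Z. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 20(4):1956–1982, 2010. (Source of the thresholding formula for $P^l$ in (11).)
5. Brooks JP. Support vector machines with the ramp loss and the hard margin loss. Oper. Res., 59(2):467–479, 2011.
6. Diakonikolas I, Kane DM, and Manurangsi P. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220, 2020.
7. Dinur I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.
8. Feng Z and Yuan Y. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
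9. Impagliazzo R, Paturi R, and Zane F. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 63(4):512–530, 2001.
10. Le Thi HA, Huynh VN, and Pham Dinh T. A unified approach for finding directional stationary points of DC programs. arXiv:2605.15838, 2026.
11. Liu T-Y and Jiang H. Minimizing sum of truncated convex functions and its applications. arXiv:1608.00236, 2016.
12. Manurangsi P and Raghavendra P. A birthday repetition theorem and complexity of approximating dense CSPs. In ICALP, 2017.
13. Nesterov Y. Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim., 16(1):235–249, 2005.
14. Pang J-S, Razaviyayn M, and Alvarado A. Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res., 42(1):95–118, 2017.
15. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.
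16. Qian C, Tran-Dinh Q, Fu S, Zou C, and Liu Y. Robust multicategory support matrix machines. Math. Program., 176(1–2):429–463, 2019.
17. Spielman DA and Teng S-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM, 51(3):385–463, 2004.
18. Tseng P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
19. Van Dessel G and Glineur F. Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372, 2025.
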